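# Horizon-Free Guarantees for Targeted Off-Policy Evaluation through Time Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the longitudinal targeted maximum likelihood estimator (LTMLE) of a policy's value when trajectories are long. The LTMLE fits one logistic intercept per time step, so it may fit more parameters than there are trajectories. We show that it does not overfit. Run forward in time, its backward recursion yields a martingale, and the LTMLE is exactly the root of an increasing, unbiased estimating function. From this we obtain a finite-sample expansion with an $O(1/n)$ remainder that depends on second moments but not on the number of steps. Asymptotic normality and the usual confidence intervals can therefore hold however fast the horizon grows. For a bounded terminal outcome, under moment and nondegeneracy conditions, the LTMLE is asymptotically normal when the variance of the doubly robust estimator tends to zero. When that variance diverges, the LTMLE becomes uniformly distributed over the outcome range. Finally, we show that the guarantee is lost by fitting two intercepts per step, by pooling intercepts across cross-validation folds, or by softening the importance weights.

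## 1. Introduction

*Off-policy evaluation* (OPE) uses trajectories logged under one policy to estimate the value of another. These trajectories are often long relative to their number: a few hundred patients may be monitored at thousands of time points. An estimator intended for such data should come with guarantees that allow the horizon $T$ to be as large as the sample size $n$, or larger.

There are two standard ways to correct a fitted action-value function with importance weights. The *doubly robust* (DR) estimator adds weighted residuals to it (Jiang & Li, 2016). Given the fit, DR is an average of i.i.d. terms, so a long horizon poses no difficulty for its analysis. *Targeted* estimators instead adjust the fit until the weighted residuals vanish, working backward in time (Bang & Robins, 2005; van der Laan & Gruber, 2012). Bibaut, Malenica, Vlassis & van der Laan (2019) brought this approach to OPE. Their LTMLE fits one logistic intercept per step, which keeps the estimate inside the range of possible returns. Their GridWorld experiment has $T=100$ and as few as $n=100$ trajectories.

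This raises a question: **does fitting $T$ intercepts on $n$ trajectories overfit?** Each fit is nonlinear, can have a bias of order $1/n$, and supplies the response for the next fit. One might expect a total bias of order $T/n$, as in the incidental parameter problem of Neyman & Scott (1948). Inference would then require $n\gg T^2$.

Existing theory does not settle this. The analysis of Bibaut et al. holds $T$ fixed, as do those of related sequential estimators (Luedtke et al., 2017; Díaz et al., 2023). Adams et al. (2020) study the effect of the number of time points empirically. Methods designed for fine time grids or long horizons pool the targeting step over time (Rytgaard et al., 2022; Shirakawa et al., 2024). To our knowledge, step-by-step targeting has no guarantee that is uniform in $T$.

We make three contributions. First, we show that the LTMLE is exactly the root of an increasing estimating function whose mean at $v$ is $v$ minus the true value (Theorem 1). This gives an expansion with an $O(1/n)$ remainder, an $O(1/n)$ bias bound and consistent standard errors, with no dependence on $T$ except through moments (Theorem 2).

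Second, we describe what happens once the expansion stops applying. With a terminal outcome and a sufficiently noisy initial fit, the LTMLE converges to the uniform distribution, whatever the true value (Theorem 3).

Finally, we show that the concern about overfitting is justified for nearby estimators. With two intercepts per step, the error of order $T/n$ does appear. The cross-validated and weight-softened versions of Bibaut et al. can also fail at long horizons (Propositions 2–4).

## 2. Statistical Formulation

### 2.1 Decision process

We observe $n$ i.i.d. trajectories $(S_1,A_1,R_1,\dots,S_T,A_T,R_T)$ of a Markov decision process with finitely many actions and a fixed initial state $s_1$. Transitions may depend on time, and a state may record the whole past. Actions follow a known behavior policy $\pi_b$.

We absorb any discount factor into the rewards and shift them to be nonnegative. There are then known numbers $\Delta_1\ge\dots\ge\Delta_T>\Delta_{T+1}=0$ with
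$$0\le R_t\le\Delta_t-\Delta_{t+1}.$$
This includes the normalization of Bibaut et al. We speak of a *terminal outcome* when $\Delta_1=\dots=\Delta_T=1$, so that the only reward is $R_T\in[0,1]$.

### 2.2 Estimation target and notation

Let $\pi_e$ be the target policy. Set $\rho_0=1$ and $\rho_t=\prod_{u\le t}\pi_{e,u}(A_u|S_u)/\pi_{b,u}(A_u|S_u)$.

**Assumption 1.** The policy $\pi_e$ is absolutely continuous with respect to $\pi_b$, and $\chi:=E\rho_T^2<\infty$.

The target is $\psi=E\sum_t\rho_tR_t$. Let $Q_t$ and $V_t$ be the action-value and value functions of $\pi_e$. All such functions, true or fitted, are zero at time $T+1$.

Write $P_n$ for the average over trajectories and $\bar\rho_t=P_n\rho_t$. Let $\mathcal F_t$ be generated by all $n$ trajectories up to and including $S_t$, with $\mathcal F_{T+1}$ containing all the data, and put $E_t=E[\,\cdot\mid\mathcal F_t]$. For a function $F$ of the state and action at step $t$, define
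$$\pi F(s)=\sum_a\pi_{e,t}(a|s)F(s,a),\qquad \nabla_tF=\rho_tF(S_t,A_t)-\rho_{t-1}\,\pi F(S_t).$$
Then $E_t\nabla_tF=0$, even if $F$ is chosen using $\mathcal F_t$. In particular, $\nabla_t1=\rho_t-\rho_{t-1}$.

## 3. Existing Estimators

Both estimators below start from an initial fit $\hat Q=(\hat Q_1,\dots,\hat Q_T)$ obtained on a separate sample. We condition on that sample. Put $\hat V_t=\pi\hat Q_t$ and $\tilde Q_t=\hat Q_t/\Delta_t$.

**Assumption 2.** There is $\eta\in(0,1/2)$ such that every $\tilde Q_t$ takes values in $[\eta,1-\eta]$.

Thresholding enforces this assumption. We do not assume that $\hat Q$ is consistent.

### 3.1 Doubly robust estimator

For any candidate $Q'$, with $V'_t=\pi Q'_t$, let
$$D(Q')=\sum_t\rho_t(R_t+V'_{t+1}-Q'_t)=\sum_t\rho_tR_t-V_1'(s_1)-\sum_t\nabla_tQ'_t.\tag{1}$$
The DR estimator is $\mathrm{DR}(Q')=V'_1(s_1)+P_nD(Q')$. At $Q'=\hat Q$ it is unbiased with variance $\sigma_{\rm DR}^2/n$, where $\sigma^2_{\rm DR}=\operatorname{Var}D(\hat Q)$.

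The variance of $D(Q)$ is the efficiency bound when dynamics may depend on the whole history (Bibaut et al., 2019; Kallus & Uehara, 2020). Kallus & Uehara show that imposing a Markov structure can lower this bound.

### 3.2 LTMLE

Let $\operatorname{expit}(x)=1/(1+e^{-x})$. Adding an intercept $\epsilon=\operatorname{logit}\theta$ on the logistic scale sends $p$ to
$$f_\theta(p)=\frac{\theta p}{\theta p+(1-\theta)(1-p)},\qquad\theta\in[0,1].$$
Set $Q_t^\theta=\Delta_tf_\theta(\tilde Q_t)$ and $V^\theta_t=\pi Q_t^\theta$. For $t=T,\dots,1$, the LTMLE maximizes a logistic likelihood with weights $\rho_t$. Equivalently, it takes $\hat\theta_t\in[0,1]$ to solve
$$P_n\rho_tQ_t^{\hat\theta_t}=P_n\rho_t\big(R_t+V_{t+1}^{\hat\theta_{t+1}}\big),\tag{2}$$
and it returns $\hat\psi=V_1^{\hat\theta_1}(s_1)$. The solutions exist and are unique if $\bar\rho_T>0$. Otherwise, let $\hat\psi$ be any point of $[0,\Delta_1]$. The usual variance estimate is $\hat\sigma^2=P_nD(Q^{\hat\theta})^2$.

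The population version of $\hat\theta_t$ is the unique $\theta^*_t\in[0,1]$ with $E\rho_tQ_t^{\theta_t^*}=E\rho_tQ_t$. Write $Q_t^*$ and $V_t^*$ for the corresponding functions, and let
$$D_t^*=\sum_{u<t}\rho_u(R_u+V^*_{u+1}-Q^*_u),\qquad D^*=D^*_{T+1}=D(Q^*).$$
The definition of $\theta^*$ gives $V_1^*(s_1)=\psi$ and $ED_t^*=0$ for every $t$.

For fixed $T$ and bounded weights, Bibaut et al. obtain $\hat\psi-\psi=P_nD^*+o_P(n^{-1/2})$. Their proof covers a $T$-dimensional set of intercepts, and its constants grow with $T$.

## 4. Time-Reversed LTMLE

### 4.1 High-level description

Equations (1) and (2) give
$$\hat\psi-\psi=P_nD^*-\sum_tP_n\nabla_t\big(Q_t^{\hat\theta_t}-Q^*_t\big).$$
The last sum would be a martingale if $\hat\theta_t$ were known before the actions at step $t$. Instead, $\hat\theta_t$ depends on those actions and on everything after them.

However, (2) is a monotone relation between two scalars, so it can also be solved for $\hat\theta_{t+1}$ given $\hat\theta_t$. We can therefore guess the final answer $v$, compute the intercepts that this guess implies at steps $1,2,\dots$, and check the guess at step $T$. These intercepts depend only on the past. Inverting a monotone random recursion is the idea behind Siegmund (1976) duality. We are not aware of an earlier use of it in targeted learning.

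### 4.2 Formal presentation

Extend the family by setting $f_\theta(p)=\theta$ for $\theta\notin[0,1]$. Then $\theta\mapsto f_\theta(p)$ is an increasing bijection of $\mathbb R$.

Given $v\in\mathbb R$, set $X_1=v$. For $t=1,\dots,T$, define $\theta_t=\theta_t(v)$ and then $X_{t+1}$ by
$$P_n\rho_{t-1}V_t^{\theta_t}=X_t,\qquad X_{t+1}=P_n\rho_t\big(Q_t^{\theta_t}-R_t\big).\tag{3}$$
If $\bar\rho_{t-1}=0$, the first equation reads $0=0$, and we take $\theta_t=1/2$. Let $\Phi(v)=X_{T+1}$.

**Theorem 1 (Time reversal).** *Under Assumptions 1 and 2, each $\theta_t(v)$ is $\mathcal F_t$-measurable, and*
$$\Phi(v)=v-\mathrm{DR}\big(Q^{\theta(v)}\big),\qquad E\,\Phi(v)=v-\psi .$$
*On $\{\bar\rho_T>0\}$, the function $\Phi$ is continuous and strictly increasing, its root is $\hat\psi$, and $\theta_t(\hat\psi)=\hat\theta_t$ for all $t$.*

### 4.3 Guarantees

For a single trajectory, let
$$q_t=E_t\big[(\nabla_t1)^2+(\nabla_t\tilde Q_t)^2\big],\qquad\Lambda=1+\sum_tq_t .$$
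Our bounds involve three quantities:
$$\Gamma^2=E\Lambda=\chi+\operatorname{Var}\Big(\sum_t\nabla_t\tilde Q_t\Big),\qquad\sigma=\|D^*\|_2,\qquad\bar\sigma=\big\|\max_t|D_t^*|\big\|_2 .$$
Thus $\Gamma^2$ is the second moment of the final weight plus the variance of the normalized DR control variate. The fourth-moment analogues are $\Gamma_4^2=\|\Lambda\|_2$ and $\bar\sigma_4=\|\max_t|D_t^*|\|_4$.

**Theorem 2 (Horizon-free expansion).** *Under Assumptions 1 and 2, the following hold for every $T$, with a constant $C$ that depends only on $\eta$.*

*(a) Let $\delta\in(0,1)$ and $n\ge C\Gamma^2/\delta^2$. With probability at least $1-\delta$,*
$$\big|\hat\psi-\psi-P_nD^*\big|\le\frac{C\,\Gamma\bar\sigma}{n\,\delta^{3/2}},\qquad\big|\hat\sigma-(P_nD^{*2})^{1/2}\big|\le\frac{C\,\Gamma\bar\sigma}{\sqrt n\,\delta^{3/2}} .$$

*(b) For every $n$,*
$$|E\hat\psi-\psi|\le E\big|\hat\psi-\psi-P_nD^*\big|\le\frac{C\,\Gamma_4(\bar\sigma_4+\Delta_1\Gamma_4)}n .$$

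The order $\Gamma\bar\sigma/n$ cannot be improved in general. For $T=1$ and a constant initial fit, the remainder is $(1/\bar\rho_1-1)P_nD^*$, which is of order $\sqrt{\chi-1}\,\sigma/n$. The bound for $T$ intercepts is therefore of the same order as the error from one.

The next result relates these quantities to the DR estimator. Let $\beta=\max_t\|\hat V_t-V_t\|_\infty$.

**Proposition 1.** *Under Assumptions 1 and 2, with $C$ depending only on $\eta$,*
$$\sigma\le\bar\sigma\le2\sigma+C\beta\sqrt\chi,\qquad|\sigma-\sigma_{\rm DR}|\le C\beta\Gamma .$$
*For a terminal outcome, we also have $|\Gamma-\sigma_{\rm DR}|\le2\sqrt\chi$.*

In the rest of this section, the process, the policies, the initial fit and $T$ may all depend on $n$. Assumptions 1 and 2 hold with $\eta$ fixed.

**Corollary 1.** *If $\sigma>0$ and $\Gamma\bar\sigma=o(\sigma\sqrt n)$, then $\hat\psi-\psi=P_nD^*+o_P(\sigma/\sqrt n)$. If $D^*/\sigma$ also satisfies Lindeberg's condition, then*
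$$\sqrt n\,(\hat\psi-\psi)/\hat\sigma\xrightarrow{d}\mathcal N(0,1).$$
*When $\chi$ and $1/\sigma$ are bounded, the first condition holds, with no restriction on $T$, in each of the following cases:*

1. *the outcome is terminal and $\sigma^2_{\rm DR}=o(n)$;*
2. *$\Delta_t=T-t+1$, and both $\beta$ and $\max_t\|\hat Q_t-\hat V_t\|_\infty$ are bounded.*

If moreover $\beta\Gamma=o(\sigma_{\rm DR})$, then $\sigma/\sigma_{\rm DR}\to1$ by Proposition 1. In that case the LTMLE attains the efficiency bound whenever DR does.

### 4.4 Beyond the threshold

Case 1 requires that the variance of the DR estimator tend to zero. When that variance diverges, the LTMLE still lies in $[0,1]$, which is often counted as an advantage. The next theorem shows that its limit distribution is then unrelated to the true value.

**Theorem 3 (Uniform limit).** *Suppose that the outcome is terminal, that $\psi\in[\eta,1-\eta]$, and that the weights $\rho_t$ are bounded uniformly in $t$ and $n$. If $P_n\Lambda/n\to\infty$ in probability, then*
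$$\hat\psi\xrightarrow{d}\mathrm{Uniform}[0,1].$$
*The condition on $\Lambda$ holds if $\sigma^2_{\rm DR}/n\to\infty$ and $\Gamma_4=O(\Gamma)$.*

For example, let $\pi_e=\pi_b$ choose uniformly between two actions, and let $R_T$ be an independent Bernoulli variable with mean $\psi$. Take $\hat Q_t=\psi\pm b$ according to the action, so that $\Lambda=1+Tb^2$. The LTMLE is asymptotically normal around $\psi$ if $Tb^2/n\to0$. It is asymptotically uniform if $Tb^2/n\to\infty$, even when $b\to0$ and the initial fit is uniformly consistent. Qiu (2024) describes a different failure of targeting, associated with rare outcomes.

## 5. Variants of the LTMLE

Time reversal uses three facts: there is one parameter per step, the initial fit is independent of the targeting sample, and the weights form a martingale. We remove each in turn. All three examples have a terminal outcome and $\chi\le e$, and $c>0$ denotes an absolute constant.

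### 5.1 One intercept per action

Let $s_1=1$, and let all later states and all actions be independent uniform signs. Take $\pi_e=\pi_b$, $R_T=1/4$ and $\tilde Q_t(s,a)=\operatorname{expit}(s)$. Here $\Gamma=1$, and Theorem 1 shows that the LTMLE equals $\psi=1/4$ exactly.

Let $\check\psi$ be obtained by solving (2) separately among the trajectories with $A_t=1$ and those with $A_t=-1$. Any convention may be used for empty groups.

**Proposition 2.** *If $T\to\infty$ and $T\le cn$, then $P(\check\psi-\psi\ge cT/n)\to1$.*

This estimator loses the $\sqrt n$ rate when $\sqrt n\ll T\le cn$, and it is inconsistent when $T=\lfloor cn\rfloor$.

### 5.2 Intercepts pooled across folds

The cross-validated LTMLE of Bibaut et al. follows the construction of Zheng & van der Laan (2011). Each fold receives an initial fit trained on the other folds. A single intercept per step solves (2) summed over folds, and the resulting values are averaged. Karim & Fu (2026) compare pooled and fold-specific targeting for a single time point. At long horizons the two can behave very differently.

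Take one state, $T\ge4$, and actions $\pm1$ with $\pi_b(a)=1/2$ and $\pi_e(a)=(1+a/\sqrt T)/2$. Let $R_T=1/2$. Use two folds of $n$ trajectories each. On a training fold, let the learner return the constant functions
$$\tilde Q_t=\operatorname{expit}\big(b\operatorname{sign}(\bar\rho_t-\bar\rho_{t-1})\big),\qquad 0<b\le1 .$$
Its error is at most $b/4$ everywhere, and $\Gamma^2\le2e$.

**Proposition 3.** *For any sequence $b$, as $n,T\to\infty$, the pooled estimator exceeds $\psi$ by at least $c\min(1,b\sqrt{T/n})$ with probability tending to one.*

Even the parametric accuracy $b=n^{-1/2}$ therefore does not give consistency uniformly in $T$. Fitting separate intercepts in each fold returns $\psi$ exactly in this example. In general, Theorem 2 applies to each fold of that version, conditionally on the others.

### 5.3 Softened weights

To reduce variance, Bibaut et al. replace $\rho_t$ in (2) by $\rho_t^\alpha$ with $\alpha\in[0,1)$. This can have the opposite effect.

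Take one state, actions $(-1,0,1)$, $T\ge4$ and $h=T^{-1/2}$. Let
$$\pi_b=\big(\tfrac14,\tfrac12,\tfrac14\big),\qquad\pi_e=\big(\tfrac{1-h}4,\tfrac{1+h}2,\tfrac{1-h}4\big),\qquad\tilde Q_t(a)=\operatorname{expit}(a),$$
and let $R_T$ be an independent fair Bernoulli variable.

**Proposition 4.** *For fixed $T$ and $n\to\infty$, $\sqrt n$ times the error of the softened LTMLE has a centered normal limit with variance at least $\frac14e^{c(1-\alpha)\sqrt T}$. Without softening, the limiting variance is $O(T)$.*

## 6. Conclusion

The LTMLE pays no separate price for the number of intercepts it fits. The horizon enters our bounds only through moments of the weights, the initial fit and the influence function. These moments can still grow exponentially when the policies differ substantially at every step, so the usual curse of horizon remains.

For long trajectories, the results support one intercept per step, fitted separately in each fold with unmodified weights. We have assumed a known behavior policy and an initial fit that is fixed before targeting. Estimated weights, and algorithms that refit the regression after each targeting step, are not covered.

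## A. Appendix organization

Appendix B proves Theorem 1. Appendix C proves Theorem 2, Proposition 1 and Corollary 1. Appendix D proves Theorem 3, and Appendix E treats the three variants.

## B. Proof of the time-reversal identity

The quantities $X_t$, $\rho_{t-1}$ and $S_t$ are $\mathcal F_t$-measurable, and hence so is $\theta_t$. Subtracting the two equations in (3) and summing gives
$$X_t=v+\sum_{u<t}P_n\big(\nabla_uQ_u^{\theta_u}-\rho_uR_u\big).\tag{4}$$
At $t=T+1$, this is the stated formula for $\Phi$.

If $\theta_t\in[0,1]$, then $|Q_t^{\theta_t}|\le\Delta_t$. Otherwise $Q_t^{\theta_t}$ is the constant $X_t/\bar\rho_{t-1}$. In both cases,
$$E_tP_n\rho_t|Q_t^{\theta_t}|\le\Delta_t\bar\rho_{t-1}+|X_t|.$$
By induction, every $X_t$ and every $P_n\nabla_tQ_t^{\theta_t}$ is integrable. Taking expectations in (4) gives $E\Phi(v)=v-\psi$.

If $\bar\rho_T>0$, then $\bar\rho_t>0$ for all $t$. The maps $X_t\mapsto\theta_t\mapsto X_{t+1}$ are then increasing bijections of $\mathbb R$, and so is their composition $\Phi$. For $v=\hat\psi$ we have $\theta_1=\hat\theta_1$. Equation (2) then gives $\theta_t=\hat\theta_t$ by induction, and finally $X_{T+1}=0$. ∎

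## C. Theoretical analysis of the remainder

*Outline.* A change of intercept moves all fitted values by comparable amounts. The difference between two forward recursions is therefore a martingale whose steps are controlled by its current size. After stopping, the total relative variance is of order $\Gamma^2/n$. It follows that $\Phi$ is close to a line of slope one, and uniformity is needed only over the scalar $v$.

We state four lemmas, prove the theorem, and then prove the lemmas.

**Lemma 1 (Comparable increments).** *For real $\theta'<\theta$, the function $\phi=f_\theta-f_{\theta'}$ on $[\eta,1-\eta]$ is positive, satisfies $\max\phi\le\eta^{-2}\min\phi$, and is Lipschitz with constant $2\eta^{-1}\max\phi$.*

Write $\|Y\|_{(t)}=(E_tY^2)^{1/2}$.

**Lemma 2 (Lipschitz transforms).** *Let $F$ take values in an interval $J\subset[-m,m]$, and let $\phi$ be $L$-Lipschitz on $J$. Both may depend on $\mathcal F_t$. Then*
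$$\|\nabla_t\phi(F)\|_{(t)}\le L\|\nabla_tF\|_{(t)}+(Lm+\|\phi\|_\infty)\|\nabla_t1\|_{(t)} .$$

**Lemma 3 (One step).** *Let $G=Q_t^\theta-Q_t^{\theta'}$, with $\theta,\theta'$ both $\mathcal F_t$-measurable, and put $K=44\eta^{-6}$. Then $E_t(\nabla_tG)^2\le\frac K4(\inf|G|)^2q_t$ on each trajectory. On $\{\bar\rho_{t-1}\ge1/2\}$,*
$$E_t(P_n\nabla_tG)^2\le\frac Kn\,(P_n\rho_{t-1}\pi G)^2\,P_nq_t .$$

For the last lemma, fix $B\ge\Gamma^2$ and put $\kappa=\sqrt{KB/n}$. Define
$$I_t=\mathbf 1\Big\{\min_{u<t}\bar\rho_u\ge\tfrac12,\ \sum_{u\le t}P_nq_u\le B\Big\},\qquad\mathcal E=\Big\{\min_{t\le T}\bar\rho_t\ge\tfrac12,\ P_n\Lambda\le B\Big\}.$$
The indicator $I_t$ is $\mathcal F_t$-measurable and nonincreasing in $t$, and it equals one on $\mathcal E$. We always have $\sum_tI_tP_nq_t\le B$. By Doob's inequality,
$$P\big(\min_t\bar\rho_t<\tfrac12\big)\le4\chi/n.\tag{5}$$

For $x\in\mathbb R$, let
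$$G_t^x=Q_t^{\theta_t(\psi+x)}-Q_t^*,\qquad M_t(x)=\sum_{u<t}I_uP_n\nabla_uG_u^x,\qquad M=M_{T+1}.$$
Telescoping the definition of $D_t^*$ gives
$$\rho_{t-1}V^*_t=\psi+\sum_{u<t}(\nabla_uQ^*_u-\rho_uR_u)+D_t^*.$$
Average this over trajectories and subtract it from (4). With $Z=P_nD^*$, we obtain
$$P_n\rho_{t-1}\pi G_t^x=x+M_t(x)-P_nD_t^*\quad\text{on }\{I_t=1\},\tag{6}$$
$$\Phi(\psi+x)=x+M(x)-Z\quad\text{on }\mathcal E.\tag{7}$$

Let $\mathbf M(x)\in\mathbb R^n$ be the vector whose $i$th coordinate is $n^{-1}\sum_tI_t\nabla_tG_t^x$ evaluated on trajectory $i$. Its coordinates sum to $M(x)$. Using the Euclidean norm, put
$$W(r)=\sup_{|x|\le r}\big(|M(x)|+|\mathbf M(x)|\big).$$

**Lemma 4 (Maximal inequality).** *If $\kappa\le1/4$, then $\|W(r)\|_2\le16\kappa\,(r+\bar\sigma/\sqrt n)$ for all $r\ge0$.*

### C.1 Proof of Theorem 2

Write $\hat x=\hat\psi-\psi$.

**Part (a).** We prove the bounds with probability at least $1-4\delta$; replacing $\delta$ by $\delta/4$ gives the statement. Take $B=\Gamma^2/\delta$ and $r=2\bar\sigma/\sqrt{n\delta}$. For $C$ large enough, the condition on $n$ gives $24\kappa/\sqrt\delta\le1/2$ and $4\chi/n\le\delta$. Lemma 4 then gives $\|W(r)\|_2\le24\kappa r$.

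By (5) and the inequalities of Markov and Chebyshev, with probability at least $1-4\delta$ the event $\mathcal E$ holds together with
$$|Z|\le r/2,\qquad W(r)\le24\kappa r/\sqrt\delta\le r/2 .$$
By (7), $\Phi(\psi-r)\le0\le\Phi(\psi+r)$. Theorem 1 therefore gives $|\hat x|\le r$. Applying (7) at $\hat x$,
$$|\hat x-Z|=|M(\hat x)|\le W(r)\le\frac{48\sqrt K\,\Gamma\bar\sigma}{n\,\delta^{3/2}}.$$

By (1), the value of $D(Q^{\hat\theta})-D^*$ on trajectory $i$ is $-\hat x-n\mathbf M_i(\hat x)$. Its empirical $L^2$ norm is at most $r+\sqrt n\,W(r)$. Since $\Gamma\ge1$, the bound for $\hat\sigma$ follows.

**Part (b).** The first inequality holds because $EZ=0$. For the second, we may assume that $\Gamma_4$ and $\bar\sigma_4$ are finite. Take $B=2\Gamma_4^2$ and $r_0=\bar\sigma_4/\sqrt n$. It suffices to show
$$E|\hat x-Z|\le C(\kappa r_0+\Delta_1\kappa^2).\tag{8}$$
Since $|\hat x|\le\Delta_1$ and $\|Z\|_2\le r_0$, this is immediate if $\kappa>1/4$. Assume $\kappa\le1/4$.

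Chebyshev's inequality and (5) give $P(\mathcal E^c)\le(1+4\chi)/n\le\kappa^2$. By Cauchy–Schwarz, the event $\mathcal E^c$ contributes at most $\Delta_1\kappa^2+\kappa r_0$ to (8).

Now work on $\mathcal E$, and let $U=2|Z|+r_0$. If $|\hat x|\le U$, then $|\hat x-Z|\le W(U)$. If $\hat x>U$, then $\Phi(\psi+x)\le0$ for every $x\in[U,\hat x]$. For those $x$, (7) gives $|M(x)|\ge x-Z\ge x/2$. In particular, $U-Z\le W(U)$. The case $\hat x<-U$ is symmetric. In all cases,
$$|\hat x-Z|\le W(U)+\int_{r_0<|x|\le\Delta_1}\mathbf 1\{|M(x)|\ge|x|/2\}\,dx .$$
For $|x|>r_0$, Lemma 4 gives $\|M(x)\|_2\le32\kappa|x|$. By Chebyshev's inequality, the integral has expectation at most $C\Delta_1\kappa^2$.

Finally, $EZ^4\le3r_0^4$, because $Z$ is an average of centered i.i.d. variables. Splitting according to the size of $|Z|$ and applying Cauchy–Schwarz,
$$EW(U)\le\|W(3r_0)\|_2+\sum_{j\ge1}\|W(2^{j+2}r_0)\|_2\,P(|Z|>2^{j-1}r_0)^{1/2}\le C\kappa r_0\sum_{j\ge0}2^{-j}.$$
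This proves (8). ∎

### C.2 Proofs of Lemmas 1–3

*Lemma 1.* We can write
$$\phi(p)=c_0+\int_J\operatorname{expit}'(\operatorname{logit}p+\epsilon)\,d\epsilon,$$
where $c_0\ge0$ and the interval $J$ do not depend on $p$, and either $c_0>0$ or $J$ has positive length. The logarithm of $\operatorname{expit}'$ is 1-Lipschitz. Hence $\log\phi$ is 1-Lipschitz as a function of $\operatorname{logit}p$. On $[\eta,1-\eta]$, the logit has range of length at most $2\log(1/\eta)$ and derivative at most $2/\eta$. Both bounds follow. ∎

*Lemma 2.* The variable $\nabla_t\phi(F)$ is $\rho_t\phi(F)$ minus its conditional mean. Its conditional norm is therefore at most that of $\rho_t\phi(F)-\rho_{t-1}\phi(\pi F)$. The latter is bounded in absolute value by
$$L|\rho_t(F-\pi F)|+\|\phi\|_\infty|\nabla_t1|.$$
To finish, use $\rho_t(F-\pi F)=\nabla_tF-(\pi F)\nabla_t1$. ∎

*Lemma 3.* We may assume $\theta>\theta'$, so that $G=\Delta_t\phi(\tilde Q_t)$. Lemmas 1 and 2 and Cauchy–Schwarz give
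$$E_t(\nabla_tG)^2\le(\Delta_t\max\phi)^2\big[4\eta^{-2}+(1+2\eta^{-1})^2\big]q_t\le11\eta^{-6}(\inf G)^2q_t.$$
Given $\mathcal F_t$, the $n$ values of $\nabla_tG$ are independent and centered. Hence $E_t(P_n\nabla_tG)^2=n^{-1}P_nE_t(\nabla_tG)^2$. The second claim follows because $\bar\rho_{t-1}\inf G\le P_n\rho_{t-1}\pi G$. ∎

### C.3 Proof of Lemma 4

Lemma 3 and (6) give
$$E\big[I_t(P_n\nabla_tG^x_t)^2\big]\le\kappa^2E\big(x+M_t(x)-P_nD^*_t\big)^2.$$
By induction on $t$, the process $M_t(x)$ is a square-integrable martingale.

**Step 1: two starting points.** Let $Y=\max_t|M_t(x)-M_t(x')|$. Apply Doob's inequality, then Lemma 3 with $G=G_t^x-G_t^{x'}$, and then (6):
$$EY^2\le\frac{4K}n\,E\Big[(|x-x'|+Y)^2\sum_tI_tP_nq_t\Big]\le4\kappa^2E(|x-x'|+Y)^2 .$$
Since $2\kappa\le1/2$, this yields
$$\|M(x)-M(x')\|_2\le\|Y\|_2\le4\kappa|x-x'|.\tag{9}$$

**Step 2: starting at the truth.** Superscripts index trajectories. The centered variable $n^{-1}\sum_{j\ne i}D_t^{*(j)}$ is independent of $q_t^{(i)}$, and its variance is at most $\bar\sigma^2/n$. Separating trajectory $i$ from the others gives
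$$\begin{aligned}\sum_tE\big[I_t(P_nD_t^*)^2P_nq_t\big]&=\frac1n\sum_{i,t}E\big[I_tq^{(i)}_t(P_nD^*_t)^2\big]\\&\le\frac{2\bar\sigma^2}n\sum_tEq_t+\frac{2B}{n^2}E\max_{i,t}\big(D_t^{*(i)}\big)^2\le\frac{4B\bar\sigma^2}n .\end{aligned}$$
In the last step we bounded the maximum over $i$ by a sum.

Let $Y_0=\max_t|M_t(0)|$. Doob's inequality, Lemma 3, (6) and Minkowski's inequality give
$$\|Y_0\|_2\le2\kappa\|Y_0\|_2+4\kappa\bar\sigma/\sqrt n.$$
Therefore
$$\|M(0)\|_2\le8\kappa\bar\sigma/\sqrt n.\tag{10}$$

**Step 3: the supremum.** The function $x\mapsto M(x)$ is continuous. Its absolute value on $[-r,r]$ is at most $|M(0)|$ plus the increasing limit of its variation along dyadic partitions of $[-r,r]$. By (9), each such variation has $L^2$ norm at most $8\kappa r$. Monotone convergence and (10) give
$$\Big\|\sup_{|x|\le r}|M(x)|\Big\|_2\le8\kappa(r+\bar\sigma/\sqrt n).$$
Martingale increments from different trajectories are orthogonal. Hence $E|\mathbf M(0)|^2=EM(0)^2$ and $E|\mathbf M(x)-\mathbf M(x')|^2=E(M(x)-M(x'))^2$. The same argument thus applies to $\mathbf M$, and adding the two bounds proves the lemma. ∎

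### C.4 Proofs of Proposition 1 and Corollary 1

*Proposition 1.* The function $G_t=Q_t^*-\hat Q_t=Q_t^{\theta^*_t}-Q_t^{1/2}$ has constant sign, and
$$|E\rho_tG_t|=|E\rho_{t-1}(V_t-\hat V_t)|\le\beta.$$
Thus $\inf|G_t|\le\beta$, and Lemma 1 gives $\|V_t^*-V_t\|_\infty\le(1+\eta^{-2})\beta$. Telescoping $D^*-D_t^*$ and taking conditional expectations shows that
$$D_t^*=E_tD^*+\rho_{t-1}(V_t^*-V_t).$$
Doob's inequality, applied to $E_tD^*$ and to $\rho_t$, gives the upper bound on $\bar\sigma$. The lower bound is immediate.

By (1), $D(\hat Q)-D^*$ is a constant plus $\sum_t\nabla_tG_t$. By Lemma 3, its variance is at most $K\beta^2\Gamma^2/4$. This bounds $|\sigma-\sigma_{\rm DR}|$.

For a terminal outcome, let $\tau=\|\sum_t\nabla_t\tilde Q_t\|_2$. Then $\Gamma^2=\chi+\tau^2$, and (1) gives $|\tau-\sigma_{\rm DR}|\le\|\rho_TR_T\|_2\le\sqrt\chi$. The last claim follows. ∎

*Corollary 1.* Since $\bar\sigma\ge\sigma$, the hypothesis implies $\Gamma^2=o(n)$. Theorem 2(a) then gives the expansion, as well as $\hat\sigma=(P_nD^{*2})^{1/2}+o_P(\sigma)$. Lindeberg's condition gives both the central limit theorem and $P_nD^{*2}/\sigma^2\to1$ in probability.

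In both listed cases $\beta$ is bounded, so $\bar\sigma=O(\sigma)$ by Proposition 1. It remains to check that $\Gamma^2=o(n)$. In case 1, this follows from Proposition 1. In case 2, let $b$ bound $|\hat Q_t-\hat V_t|$. Then
$$\|\nabla_t\tilde Q_t\|_2\le\|\nabla_t1\|_2+\frac{b\sqrt\chi}{T-t+1},$$
and summing squares gives $\Gamma^2\le(3+4b^2)\chi$. ∎

## D. Proof of the uniform limit

We show that the forward recursion started at $v$ ends near $0$ or $1$. Since it is a martingale, it ends near $1$ with probability close to $v$. The square-root argument in Step 2 is modeled on that of Kakutani (1948). In this appendix, $c$ and $C$ depend only on $\eta$ and the bound on the weights.

**Step 1: two martingales.** Fix $v\in(0,1)$ and run (3). Put
$$Y_1=v,\qquad Y_{t+1}=P_n\rho_tQ_t^{\theta_t},\qquad Y'_t=\bar\rho_{t-1}-Y_t.$$
Then $Y_t=X_t$ for $t\le T$, and $\Phi(v)=Y_{T+1}-P_n\rho_TR_T$. By induction, $Y_t,Y'_t>0$ and $\theta_t\in(0,1)$ as long as $\bar\rho_{t-1}>0$. Afterward, $Y_t=Y_t'=0$. Thus $Y$ and $Y'$ are bounded nonnegative martingales.

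**Step 2: contraction.** Suppose $\bar\rho_{t-1}\ge1/2$, and write $f=f_{\theta_t}$. Apply Lemma 1 to $f-f_0=f$ and to $f_1-f=1-f$. It shows that $f/Y_t$ and $(1-f)/Y'_t$ take values in $[c,C]$ on $[\eta,1-\eta]$. Hence $g=f/Y_t-(1-f)/Y'_t$ satisfies
$$|g|\le C,\qquad g'(p)=\frac{f(p)(1-f(p))}{p(1-p)}\Big(\frac1{Y_t}+\frac1{Y'_t}\Big)\ge c.$$
The ratios $\xi=Y_{t+1}/Y_t$ and $\xi'=Y'_{t+1}/Y'_t$ are bounded by $C$ and have conditional mean one. Their difference is $P_n\nabla_tg(\tilde Q_t)$. Therefore
$$E_t\sqrt{\xi\xi'}=1-\tfrac12E_t\big(\sqrt\xi-\sqrt{\xi'}\big)^2\le1-k_t,\qquad k_t:=\frac cn\,P_nE_t\big(\nabla_tg(\tilde Q_t)\big)^2 .$$
Lemma 2, with $F=g(\tilde Q_t)$ and $\phi=g^{-1}$, gives
$$k_t\ge\frac1nP_n\big(c\,q_t-C\,E_t(\nabla_t1)^2\big).\tag{11}$$

If $\bar\rho_{t-1}<1/2$, set $k_t=0$. Cauchy–Schwarz then gives $E_t\sqrt{Y_{t+1}Y'_{t+1}}\le\sqrt{Y_tY'_t}$. Combining the two cases, $\sqrt{Y_tY_t'}\exp(\sum_{u<t}k_u)$ is a supermartingale. In particular,
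$$E\Big[\sqrt{Y_{T+1}Y'_{T+1}}\;e^{\sum_tk_t}\Big]\le1.\tag{12}$$

**Step 3: conclusion.** We have $E\sum_t(\nabla_t1)^2\le\chi\le C$. By (5), (11) and the hypothesis on $\Lambda$, it follows that $\sum_tk_t\to\infty$ in probability. By (12), $Y_{T+1}Y'_{T+1}\to0$ in probability.

Also, $Y_{T+1}+Y'_{T+1}=\bar\rho_T\to1$ and $P_n\rho_TR_T-\psi\to0$ in probability. Since $\psi\in[\eta,1-\eta]$, we conclude that
$$\mathbf 1\{\Phi(v)\ge0\}-Y_{T+1}\to0$$
in probability. The convergence also holds in mean, by boundedness. Theorem 1 now gives
$$P(\hat\psi\le v)=P(\Phi(v)\ge0)+o(1)=EY_{T+1}+o(1)=v+o(1).$$

For the final assertion of Theorem 3, Proposition 1 gives $\Gamma^2/n\to\infty$. Chebyshev's inequality gives $P_n\Lambda/\Gamma^2\to1$ in probability. ∎

## E. Analysis of the variants

### E.1 Proof of Proposition 2

Let $\check V_t$ be the fitted value functions. Put $y_t=P_n\check V_t(S_t)$ and $y_{T+1}=1/4$, so that $y_1=\check\psi$.

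**Step 1: one backward step.** Fix $t\ge2$ and condition on all states and actions after time $t$. The responses $U_i=R_t^{(i)}+\check V_{t+1}(S^{(i)}_{t+1})$ are then fixed numbers in $[0,1]$ with mean $y=y_{t+1}$. The states and actions at time $t$ remain independent uniform signs. Assume $y\in[1/8,3/8]$. All bounds below are uniform over such responses.

Let $\nu_a$ be the fraction of trajectories with $A_t=a$. Within that group, let $u_a$ be the mean response and $p_a$ the fraction with $S_t=1$. Put $p=\sum_a\nu_ap_a$. We may condition on $\nu_1\in[1/4,3/4]$, which changes moments of bounded variables by exponentially small amounts. By Hoeffding's inequalities for sampling with and without replacement, each of $\nu_a-\frac12$, $u_a-y$ and $p_a-\frac12$ is $O(n^{-1/2})$ in every $L^k$. By symmetry, $Eu_a=y$.

Define $g(u,p')=z_+-z_-$, where $z_\pm=\operatorname{expit}(\epsilon\pm1)$ and $\epsilon$ solves $p'z_++(1-p')z_-=u$. The function $g$ is bounded, and it is smooth for $u\in(0,1)$. The two score equations give
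$$y_t=\tfrac12\sum_a\big[u_a+(p-p_a)\,g(u_a,p_a)\big].\tag{13}$$

**Step 2: variance and drift.** The identities
$$\tfrac12\sum_au_a-y=\sum_a(\tfrac12-\nu_a)(u_a-y),\qquad\tfrac12\sum_a(p-p_a)=\sum_a(\nu_a-\tfrac12)(p_a-\tfrac12)$$
express both left-hand sides as products of terms of order $n^{-1/2}$. Expanding $g$ at $(y,\frac12)$ in (13) therefore shows that $E(y_t-y)^2=O(n^{-2})$.

Given the actions at time $t$, the value $u_a$ is fixed and $p-p_a$ is centered. The conditional mean of $(p-p_a)(p_a-\frac12)$ is $(1-1/\nu_a)/(4n)$. The same expansion, whose remainder is quadratic, gives
$$E(y_t-y)=-\frac{\partial_2g(y,\frac12)}{4n}+O(n^{-3/2}).$$
Implicit differentiation, together with $z_++z_-=2y$, yields
$$-\partial_2g(y,\tfrac12)=\frac{2(z_+-z_-)^2(1-2y)}{z_+(1-z_+)+z_-(1-z_-)}.$$
This is bounded above and away from zero on $[1/8,3/8]$. For large $n$, the drift thus lies between $c_1/n$ and $c_2/n$ for absolute constants $c_1,c_2>0$.

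**Step 3: accumulation.** Stop the sequence $y_{T+1},y_T,\dots,y_2$ when it leaves $[1/8,3/8]$. By Doob's inequality, its martingale part is uniformly $O_P(\sqrt T/n)=o_P(T/n)$. If $T\le n/(16c_2)$, its total drift is at most $1/16$. With probability tending to one it is therefore never stopped, and
$$y_2-\tfrac14\ge c_1(T-1)/n-o_P(T/n).$$
At $t=1$ the state is constant, so $y_1=\frac12\sum_au_a=y_2+O_P(1/n)$. The claim follows. ∎

### E.2 Proof of Proposition 3

Superscripts now index the two folds. Let $\omega_t=\bar\rho_t^{(1)}/(\bar\rho^{(1)}_t+\bar\rho_t^{(2)})$, and let $\zeta_t^{(k)}$ be the sign computed by the learner on fold $k$. The targeted fits used on the two folds are the constants
$$z_t^{(1)}=\operatorname{expit}(b\zeta_t^{(2)}+\epsilon_t),\qquad z_t^{(2)}=\operatorname{expit}(b\zeta_t^{(1)}+\epsilon_t).$$
Put $y_t=\omega_{t-1}z_t^{(1)}+(1-\omega_{t-1})z_t^{(2)}$ and $y_{T+1}=1/2$. The pooled estimator is $y_1$.

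The pooled score equation is $\omega_tz_t^{(1)}+(1-\omega_t)z_t^{(2)}=y_{t+1}$. Hence
$$y_t-y_{t+1}=(\omega_t-\omega_{t-1})\big(z_t^{(2)}-z_t^{(1)}\big).\tag{14}$$
If $\zeta_t^{(1)}=\zeta^{(2)}_t$, this is zero. Otherwise both factors have the sign of $\zeta_t^{(1)}-\zeta_t^{(2)}$. So (14) is always nonnegative, and either $y_1\ge3/4$ or all $y_t$ lie in $[1/2,3/4]$. In the first case we are done. In the second, $|z_t^{(2)}-z_t^{(1)}|\ge cb$ whenever the signs differ.

On each fold,
$$\bar\rho_t/\bar\rho_{t-1}-1=T^{-1/2}\sum_iw_iA_t^{(i)},$$
where the weights $w_i$ are determined by the past and sum to one. In particular, $\sum_iw_i^2\ge1/n$. Call step $t$ *favorable* if this quantity is at least $1/(2\sqrt{nT})$ on fold 1 and at most $-1/(2\sqrt{nT})$ on fold 2. By symmetry and the Paley–Zygmund inequality, each step is favorable with conditional probability at least $(3/32)^2$.

With probability tending to one, at least $cT$ steps are favorable, by Azuma's inequality. By Doob's inequality, all $\omega_t$ also lie in $[1/4,3/4]$ with probability tending to one. Each favorable step then has $\omega_t-\omega_{t-1}\ge c/\sqrt{nT}$. Summing (14) gives $y_1-1/2\ge cb\sqrt{T/n}$. ∎

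### E.3 Proof of Proposition 4

Let $\hat\pi_t(a)=P_n\rho_t^\alpha\mathbf 1\{A_t=a\}/P_n\rho_t^\alpha$ and $\hat R=P_n\rho_T^\alpha R_T/P_n\rho^\alpha_T$. The softened estimator is the number $v_1$ defined by $v_{T+1}=\hat R$ and
$$\sum_a\hat\pi_t(a)\operatorname{expit}(a+\epsilon_t)=v_{t+1},\qquad v_t=\sum_a\pi_e(a)\operatorname{expit}(a+\epsilon_t).$$
The statistics $\hat\pi_t$ and $\hat R$ are jointly asymptotically normal around $\pi_\alpha$ and $1/2$. Here $\pi_\alpha$ is the symmetric distribution with
$$\pi_\alpha(0)=\operatorname{expit}\Big(\alpha\log\frac{1+h}{1-h}\Big),$$
so that $\pi_1=\pi_e$. At these limits, every $\epsilon_t$ is zero and $v_1=1/2=\psi$. The estimator is a smooth function of the statistics nearby. The delta method therefore gives a centered normal limit.

Put $m_\alpha=\sum_a\pi_\alpha(a)\operatorname{expit}'(a)$. At the limit, the derivative of $v_1$ with respect to $\hat R$ is $(m_1/m_\alpha)^T$. Since $R_T$ is independent of the actions, $\hat R$ is asymptotically uncorrelated with every $\hat\pi_t$. Its asymptotic variance is $E\rho_T^{2\alpha}/\{4(E\rho_T^\alpha)^2\}\ge1/4$. The limiting variance of the estimator is thus at least $\frac14(m_1/m_\alpha)^{2T}$.

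Finally, $m_\alpha\le1/4$ and
$$m_1-m_\alpha=\big(\tfrac14-\operatorname{expit}'(1)\big)\big(\pi_1(0)-\pi_\alpha(0)\big)\ge c(1-\alpha)T^{-1/2}.$$
This proves the lower bound. Without softening, $\Gamma^2\le(T+1)\chi\le(T+1)e$, so Theorem 2 and Proposition 1 give a limiting variance $\sigma^2=O(T)$. ∎
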